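\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Translation from Centralized to Decentralized Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Chen, Shanmugam and Dimakis on decentralizing coded caching schemes. It turns a Ruzsa-Szemer\'edi scheme with constant rate, constant cache ratio and subexponential file size into a decentralized scheme with target coding gain $g$, additive rate loss $O(\ln\ln g)$ with high probability, and file size subexponential in $g$. The difficulty lies in a result that their proof quotes: the bound of Berenbrink, Czumaj, Steger and V\"ocking for two-choice allocation with arbitrarily many balls.

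We give a self-contained proof of the theorem, including this bound. One induction on the number of balls controls the exponential moment of the number of balls above each level. For $n\ge14$ bins, any number of balls and any integer $r\ge0$, it shows that the maximum load exceeds the average by less than $\lceil\log_2\log_2 n\rceil+r+6$, except with probability at most $9(7/n)^r$. No mixing estimate, preliminary load bound or concentration inequality is needed.
\end{abstract}

\section{Introduction}
Storing content at the users relieves a broadcast network during busy hours. Maddah-Ali and Niesen \cite{MN1} showed that it also allows one coded transmission to serve many different requests. Their first scheme is centralized: all caches are designed together, for a known set of users. Their decentralized scheme \cite{MN2} fills the caches at random, so that users can be added one at a time.

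Both schemes cut files into very many packets. Centralized constructions with far fewer packets were found later \cite{SZG,STD}, whereas the decentralized scheme of \cite{SJTLD} needs a number of packets exponential in the coding gain $g$. Chen, Shanmugam and Dimakis \cite{CSD} carried the centralized savings over to the decentralized setting. They take a centralized scheme for $n$ virtual users and let each real user copy the less used of two random virtual caches. Their main theorem \cite[Theorem IV.3]{CSD} bounds the rate and file size of the result.

The rate is proportional to the maximum load when $K$ balls are placed in $n$ bins with two choices each. The theorem therefore needs the \emph{gap} between the maximum and the average load to be $O(\ln\ln n)$, with polynomially small failure probability, however large $K$ is. In \cite{CSD} this is quoted from the balls and bins literature, where it has been approached as follows.

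Azar, Broder, Karlin and Upfal \cite{ABKU} introduced layered induction, which gives this gap for $K=O(n)$. Berenbrink, Czumaj, Steger and V\"ocking \cite{BCSV} proved the bound $\log_2\ln n+O(1)$ for all $K$. They reduce to polynomially many balls by a Markov chain mixing argument, and then maintain several invariants with computer-aided calculations. Talwar and Wieder \cite{TW} gave a simpler argument, which starts a layered induction from the potential function theorem of \cite{PTW} (see also \cite{LS2}). For a gap of $O(\ln\ln n)$ their failure probability is only inverse polylogarithmic, which does not suffice for the theorem of \cite{CSD}. They remark that recovering \cite{BCSV} in full appears to require another technique. Los and Sauerwald \cite{LS1} obtain gap $O(\ln\ln n)$ with failure probability $n^{-3}$, for a wider class of processes, by proving concentration for a hierarchy of super-exponential potentials.

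\textbf{Our Contributions:} The scheme and its guarantees are due to \cite{CSD}, and the load bound is due to \cite{BCSV} apart from its explicit constants. What is new here is the proof.
\begin{enumerate}
\item We prove the load bound for all $K$ by one induction on the number of balls (Lemma \ref{lem:load}). The only ingredients are an elementary inequality in one variable and an explicit sequence of numbers. The version quoted in \cite{CSD} follows, including its additive constant $9$.
\item We deduce the main theorem of \cite{CSD} for the unchanged algorithm, with failure probability $O(g^{-r})$ for any fixed $r$ (Theorem \ref{thm:main}). Its companion for polynomial file size follows in the same way (Theorem \ref{thm:poly}).
\end{enumerate}

Several ideas are borrowed. Counting the balls above a level, and the squaring recursion, come from \cite{ABKU}. Our recursion is a discrete relative of the differential equations in \cite{Mit}. Our comparison sequence is exponential below the average load and doubly exponential above it, like the invariants of \cite{BCSV}. Comparing a log-moment generating function with a solution of a mean-field equation is a familiar method in statistical mechanics; see, e.g., \cite{Mou}. We do not know of an earlier use of it for two-choice allocation. No result of these papers is used in the proofs.

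\section{Problem Setting}
\subsection{Coded Caching Problem}
A server holds files $W_1,\dots,W_N$, each split into $F$ packets of equal size. The number $F$ is the \emph{file size}, or subpacketization level. In the placement phase, each of $K$ users stores at most $MF$ packets, where $M<N$. In the delivery phase, each user $u$ requests a file $W_{d_u}$. The server then broadcasts a message from which every user, with the help of its cache, recovers its request. The \emph{rate} is the length of this message in files, maximized over all request vectors.

\subsection{Two types of schemes}
A centralized scheme fixes all caches jointly. A decentralized scheme, in the sense called Type B in \cite{CSD}, draws a random cache for each arriving user. The draw may depend on the current state of the system, but it leaves existing caches untouched.

\subsection{Objective}
For constant $M/N$ and a target gain $g$, the aim is a rate of about $K(1-M/N)/g$ with $F$ growing slowly in $g$. As in \cite{CSD}, \emph{with high probability} (w.h.p.) means with probability $1-O(g^{-\alpha})$ over the placement, for a constant $\alpha\ge1$. Asymptotic bounds on the decentralized scheme refer to $g\to\infty$ and are uniform in $K$.

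\section{Preliminary}
\subsection{Centralized Schemes - Ruzsa-Szemer\'edi constructions}
We recall the construction of \cite{STD}. Take a bipartite graph between $F_c$ packet indices and $K'$ users, in which every user has degree at least $(1-M/N)F_c$. Suppose its edges are partitioned into $T$ induced matchings, that is, matchings whose vertices span no further edge. The cache $C_k$ of user $k$ holds packet $p$ of every file exactly when $(p,k)$ is not an edge.

For each matching $\{(p_i,k_i)\}_i$, the server sends $\bigoplus_i W_{d_{k_i},p_i}$, where $W_{d,p}$ is packet $p$ of $W_d$. As the matching is induced, user $k_i$ has cached all other summands and can recover its own. The rate is $R_c=T/F_c$. If some users are absent, their summands are replaced by zero packets, and the remaining users decode as before.

\section{The Decentralized Scheme}
\subsection{Translation using Balls and Bins}\label{sec:scheme}
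The following is Algorithm 2 of \cite{CSD}. Fix a Ruzsa-Szemer\'edi scheme for $K'$ virtual users.

\textbf{Placement Scheme:} The $K$ real users arrive in turn. Each draws two indices from $\{1,\dots,K'\}$, independently and uniformly. It is assigned the drawn index $k$ that has fewer users so far, taking the first draw in case of a tie, and it stores $C_k$. Let $X_k$ be the final number of users assigned to $k$.

\textbf{Balls and Bins:} With real users as balls and indices as bins, this is the \emph{two-choice process}, started from empty bins. The load of bin $k$ is $X_k$.

\textbf{Delivery Scheme:} Delivery proceeds in rounds. In each round, the server selects one unserved user from every index that still has one. It runs the centralized delivery for these users, treating the other indices as absent.

\subsection{Analysis of the decentralized algorithm}
\begin{lemma}\label{lem:rate}
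The scheme satisfies every request vector. It has file size $F_d=F_c$ and rate $R_d=R_c\max_k X_k$.
\end{lemma}
\begin{proof}
The users in a round hold the caches of different virtual users, so they all decode. Index $k$ takes part in exactly the first $X_k$ rounds, and each round costs $R_c$. No packet is split further.
\end{proof}

\begin{lemma}\label{lem:load}
Place $K\ge0$ balls in $n\ge14$ bins by the two-choice process, and let $J=\lceil\log_2\log_2 n\rceil$. For every integer $r\ge0$,
\[
\Pr\Big(\max_k X_k\ge \frac Kn+J+r+6\Big)\le 9\Big(\frac7n\Big)^r .
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Since $J+7<\log_2\ln n+9$, the case $r=1$ gives a maximum load below $K/n+\ln\ln n/\ln2+9$ with probability at least $1-63/n$. This is the statement quoted as Lemma IV.2 in \cite{CSD}.

The idea of the proof is as follows. Let $H_\ell$ be the number of balls above level $\ell$, and let $V$ be the number of bins with load at least $\ell$. The next ball increases $H_\ell$ with probability $(V/n)^2$, so the growth of $\E e^{H_\ell}$ is governed by $\E[V^2e^{H_\ell}]$. We bound $V^2$ by an affine function of $e^V$. Because $H_\ell+V=H_{\ell-1}$, only $\E e^{H_\ell}$ and $\E e^{H_{\ell-1}}$ remain. These expectations thus satisfy a closed system of inequalities. We never condition on a good event, so no failure probability accumulates as $K$ grows.

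We now state the main theorem. As in \cite{CSD}, the prescribed value of $K'$ is understood to be a number of users for which the centralized scheme exists.

\begin{theorem}[{\cite[Theorem IV.3]{CSD}}]\label{thm:main}
Consider Ruzsa-Szemer\'edi schemes for $K'$ users with constant rate $R_c$, constant cache ratio $M/N$ and file size $F_c=O(2^{(K')^\delta f(R_c,M/N)})$. Run the scheme of Section \ref{sec:scheme} with $K'=gR_c/(1-M/N)$. Then, for any number of users $K$, w.h.p.
\[
R_d=\frac{K(1-M/N)}{g}+O(\ln\ln g).
\]
The file size is $F_d=O(2^{g^\delta h(R_c,M/N)})$, where
\[
h(R_c,M/N)=\frac{f(R_c,M/N)\,R_c^\delta}{(1-M/N)^\delta}.
\]
The failure probability can be taken to be $O(g^{-r})$ for any fixed integer $r\ge1$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The same two lemmas cover centralized rates that grow with $K'$.

\begin{theorem}[{\cite[Theorem IV.6]{CSD}}]\label{thm:poly}
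Consider Ruzsa-Szemer\'edi schemes with constant $M/N$, rate $R_c\le(K')^\delta$ for a fixed $\delta\in(0,1)$, and file size $P(K')$ for a polynomial $P$. Run the scheme of Section \ref{sec:scheme} with $K'=(g/(1-M/N))^{1/(1-\delta)}$. Then $F_d=P(K')$ and, w.h.p.,
\[
R_d\le\frac{K(1-M/N)}{g}+O\big(g^{\delta/(1-\delta)}\ln\ln g\big).
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Conclusion}
The translation theorem of \cite{CSD}, together with the heavily loaded two-choice bound behind it, follows from one induction on exponential moments. The separate result of \cite{CSD} on user departures (Theorem IV.7 there) plays no part in the translation theorem and is not reproved here.

\appendix

\subsection{Proof of Lemma \ref{lem:load}}
Fix $n\ge14$ and write
\[
q(\beta)=(e-1)\,\beta\max\{\beta,4/n\}.
\]
The first claim describes the effect of one ball.

\begin{claim}\label{cl:step}
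Let $\beta\in[0,1]$ and $A>0$. If random variables $H,V\ge0$ satisfy $\E e^{H}\le A$ and $\E e^{H+V}\le Ae^{n\beta}$, then
\[
\E\Big[e^H\Big(1+(e-1)\frac{V^2}{n^2}\Big)\Big]\le A\,(1+q(\beta)).
\]
\end{claim}
\begin{proof}
Put $a=n\beta$. We first find $w\in[0,2n]$ such that
\begin{equation}\label{eq:line}
v^2\le a\max\{a,4\}+w\,(e^{v-a}-1)\quad\text{for all }v\ge0.
\end{equation}
If $a\ge2$, take $w=2a$. The bound $v/a\le e^{v/a-1}$ and the concavity of $y\mapsto y^{2/a}$ give
\[
v^2\le a^2(e^{v-a})^{2/a}\le a^2+2a(e^{v-a}-1).
\]
If $a<2$, take $w=e^a<8$. Since $v^2-3v+6>0$, we have $v^2\le v+v^2/2+v^3/6$, and so
\[
v^2\le e^v-1=(e^a-1)+e^a(e^{v-a}-1).
\]
Here $e^a-1\le a(e^2-1)/2\le4a$ by convexity. This proves \eqref{eq:line}.

Let $c=(e-1)w/n^2$, which lies in $[0,1]$. By \eqref{eq:line},
\[
1+(e-1)\frac{V^2}{n^2}\le(1+q(\beta)-c)+c\,e^{V-a}.
\]
Multiply by $e^H$ and take expectations. Both coefficients on the right are nonnegative, so the result is at most $(1+q(\beta)-c)A+cA$.
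\end{proof}

Next define a sequence $(\beta_j)_{j\in\mathbb Z}$ by
\begin{align*}
\beta_j&=\exp\big(-(5/4)^{j+1}\big) &&(j\le0),\\
\beta_{j+1}&=q(\beta_j) &&(j\ge0).
\end{align*}

\begin{claim}\label{cl:seq}
The sequence is decreasing, lies in $(0,1)$, and satisfies
\begin{enumerate}
\item[(a)] $1+q(\beta_j)\le e^{\beta_{j+1}}$ for all $j$;
\item[(b)] $\sum_{j<0}(1-\beta_j)\le5$;
\item[(c)] $n\sum_{j\ge J+r}\beta_j\le9(7/n)^r$ for all integers $r\ge0$.
\end{enumerate}
\end{claim}
\begin{proof}
For $j\ge0$ put $\gamma_j=(e-1)\beta_j>0$. Then $\gamma_0=(e-1)e^{-5/4}<1/2$ and, as $4(e-1)<7$,
\begin{equation}\label{eq:gamma}
\gamma_{j+1}\le\gamma_j\max\{\gamma_j,7/n\}.
\end{equation}
Since $7/n\le1/2$, it follows that $\gamma_{j+1}\le\gamma_j/2$ for all $j\ge0$. With the formula for $j\le0$, this shows that $(\beta_j)$ is decreasing and lies in $(0,1)$.

(a) For $j\ge0$ this is $1+x\le e^x$. For $j<0$ put $x=\beta_{j+1}=\beta_j^{5/4}$. Since $\beta_j\ge1/e\ge4/n$, we have $q(\beta_j)=(e-1)x^{8/5}$. The weights $1/((e-1)\,i!)$ on the integers $i\ge1$ sum to $1$ and have mean $e/(e-1)<8/5$. By convexity of $i\mapsto x^i$,
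\[
\frac{e^x-1}{e-1}=\sum_{i\ge1}\frac{x^i}{(e-1)\,i!}\ge x^{e/(e-1)}\ge x^{8/5}.
\]

(b) Sum the bounds $1-\beta_j\le(5/4)^{j+1}$ over $j<0$.

(c) By \eqref{eq:gamma}, $\gamma_{j+1}\le\gamma_j^2$ as long as $\gamma_j>7/n$. Hence $\gamma_j\le\max\{2^{-2^j},7/n\}$, and so $\gamma_J\le7/n$. From there \eqref{eq:gamma} gives $\gamma_{J+r}\le(7/n)^{r+1}$. Each later term is at most half of the previous one, so
\[
n\sum_{j\ge J+r}\beta_j\le\frac{2n}{e-1}\Big(\frac7n\Big)^{r+1}\le9\Big(\frac7n\Big)^r.\qedhere
\]
\end{proof}

\textbf{The induction.} Let $X_k(t)$ be the load of bin $k$ after $t$ balls. For integers $\ell\ge0$ and $s\in\mathbb Z$, define
\[
H_\ell(t)=\sum_{k=1}^n\max\{X_k(t)-\ell,0\},\quad
B(s)=\sum_{i\ge s}\beta_{\lfloor i/n\rfloor}.
\]
By Claim \ref{cl:seq}, $B$ is finite, positive and decreasing. We show by induction on $t$ that
\begin{equation}\label{eq:main}
\ln\E e^{H_\ell(t)}\le B\big(n(\ell-5)-t\big)\quad\text{for all }\ell,t\ge0.
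\end{equation}

For $t=0$ the left side is $0$. For $\ell=0$ the left side is $t$, and Claim \ref{cl:seq}(b) gives
\[
B(-5n-t)\ge 5n+t-n\sum_{j<0}(1-\beta_j)\ge t.
\]

Now assume \eqref{eq:main} at time $t$ for all levels, and fix $\ell\ge1$. Write $H=H_\ell(t)$, and let $V$ be the number of bins with $X_k(t)\ge\ell$. Then $H+V=H_{\ell-1}(t)$. Ball $t+1$ raises $H_\ell$ by one if both its draws are among these $V$ bins, and leaves it unchanged otherwise. Therefore
\begin{equation}\label{eq:ball}
\E e^{H_\ell(t+1)}=\E\Big[e^H\Big(1+(e-1)\frac{V^2}{n^2}\Big)\Big].
\end{equation}
Put $s=n(\ell-5)-t$ and $j=\lfloor(s-1)/n\rfloor-1$. Every $i\ge s-n$ has $\lfloor i/n\rfloor\ge j$, so $B(s-n)\le B(s)+n\beta_j$. The induction hypothesis at levels $\ell$ and $\ell-1$ thus gives
\[
\E e^H\le e^{B(s)},\qquad \E e^{H+V}\le e^{B(s)}e^{n\beta_j}.
\]
By \eqref{eq:ball}, Claim \ref{cl:step} and Claim \ref{cl:seq}(a),
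\begin{align*}
\E e^{H_\ell(t+1)}&\le e^{B(s)}\big(1+q(\beta_j)\big)\\
&\le e^{B(s)+\beta_{j+1}}=e^{B(s-1)}.
\end{align*}
This is \eqref{eq:main} at time $t+1$.

\textbf{The tail bound.} Take $\ell=\lceil K/n\rceil+J+r+5$. A load of at least $K/n+J+r+6$ exceeds $\ell$, and so forces $H_\ell(K)\ge1$. Also $n(\ell-5)-K\ge n(J+r)$. By Jensen's inequality, \eqref{eq:main} and Claim \ref{cl:seq}(c),
\begin{align*}
\Pr(H_\ell(K)\ge1)&\le\E H_\ell(K)\le\ln\E e^{H_\ell(K)}\\
&\le B\big(n(J+r)\big)\\
&=n\sum_{j\ge J+r}\beta_j\le9(7/n)^r.
\end{align*}
This proves Lemma \ref{lem:load}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
Let $n=K'=gR_c/(1-M/N)$. This is a constant multiple of $g$, so $n\ge14$ for large $g$, and $J=O(\ln\ln g)$. Fix $r\ge1$. The maximum load is always at least $K/n$. Hence, by Lemmas \ref{lem:rate} and \ref{lem:load},
\[
0\le R_d-\frac{R_cK}{n}\le R_c(J+r+6)=O(\ln\ln g)
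\]
with probability at least $1-9(7/n)^r=1-O(g^{-r})$. Since $R_cK/n=K(1-M/N)/g$, this is the stated rate. Finally, $F_d=F_c$ and $n^\delta f(R_c,M/N)=g^\delta h(R_c,M/N)$, which gives the stated file size.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:poly}}
Let $n=K'$, so that $n^{1-\delta}=g/(1-M/N)$ and $n\ge g$. Lemma \ref{lem:rate} gives $F_d=P(n)$. By Lemma \ref{lem:load} with $r=1$, for $g\ge14$ and with probability at least $1-63/g$,
\begin{align*}
R_d&\le n^\delta\Big(\frac Kn+J+7\Big)\\
&=\frac{K(1-M/N)}{g}+O\big(g^{\delta/(1-\delta)}\ln\ln g\big),
\end{align*}
as stated.\hfill$\square$

\end{document}
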